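# The Likelihood Gap of Clustering Based on Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well a data set can be modeled by maximizing the classification gain, which Ma proposed for large databases as an alternative to the EM algorithm. We compare the exact optimum of this criterion with the maximum Gaussian mixture likelihood, using $J$ components for both, and determine the worst-case gap up to an additive constant. The gap is $\log\log J+O(1)$ nats per sample in every dimension $D\ge2$, but at most $8$ nats on the line. The lower bound comes from a planar data set on which even $J^{1.03}$ clusters cannot avoid the loss. For a mixture of $J$ Gaussian sources with a common covariance matrix, the worst-case gap is $\frac12\log\min\{D,\log J\}+O(1)$, and the lower bound holds for any number of clusters. No improvement of the optimization algorithm can remove these losses.

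## I. Introduction

Large data sets are often summarized by a few Gaussian distributions. There are two standard ways to fit them. The Expectation-Maximization (EM) algorithm seeks the mixture of maximum likelihood. The compression approach partitions the samples, gives each cluster its own Gaussian encoder, and minimizes the total code length. This amounts to maximizing the classification gain [2].

Ma [1] takes the second approach in order to avoid the slow convergence and numerical difficulties of EM. That work decomposes the optimization over database hosts and aims at the exact optimum. The question left open is what is lost by changing the objective. This loss, which we call the *likelihood gap*, limits every possible improvement of the algorithm.

The compression objective is also known as the classification likelihood [3] and as cross-entropy clustering [4]. Estimates of this type are known to be biased [5]. Hard and soft assignments are compared in [6], and approximation algorithms for restricted instances are given in [7]. Replacing a sum of $J$ terms by its largest term shows that the gap is at most $\log J$. A similar label cost appears in recent codes for Gaussian mixtures [8], and can be reduced over long blocks by sampling the labels from the posterior [9].

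A better upper bound follows from channel simulation. The strong functional representation lemma [10], whose optimal constant is found in [11], implies that the gap is at most $\log\log J+O(1)$. The logarithmic term of that lemma is necessary for some channels [12], and it is halved for memoryless nonsingular channels [13]. However, these lower bounds concern a prescribed channel. A clustering algorithm may choose any partition and refit every mean and covariance matrix, so they do not apply to it. We know of no earlier lower bound on the likelihood gap that grows without bound.

In this paper, we prove three results.

1. Already in the plane, the gap can be $\log\log J-5$. The example consists of crossing clusters with singular covariance matrices.
2. On the line, the gap is at most $8$ for every $J$.
3. For Gaussian sources with a common covariance matrix, the worst-case gap is $\frac12\log\min\{D,\log J\}+O(1)$.

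We also give a short proof of the general upper bound in the form $\log\log J+\log\frac{J}{J-1}$, using the exponential race of [10]. None of the results depends on the duality theorem of [1].

Section II formulates the problem, and Section III proves the upper bounds. The planar example is in Section IV. Section V treats Gaussian sources. Section VI evaluates the bounds, and Section VII concludes.

*Notation:* Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $|\cdot|$ for the Euclidean norm, and $A^t$ for the transpose. The letter $G$ denotes a standard Gaussian vector. The letters $\xi_1,\xi_2,\dots$ denote independent exponential variables of rate one. All implied constants are absolute.

## II. Clustering Problem

Let $X$ be a random vector in $\mathbb R^D$, and let $\sigma^2$ be the white noise level that [1] uses to handle singular covariance matrices. We consider two settings. For a *data set*, $X$ is a uniformly chosen one of $N$ samples, and $\sigma>0$. For *Gaussian sources*, $X$ has a Gaussian mixture density, and $\sigma=0$.

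A classification into $M$ clusters is a random variable $Z\in\{1,\dots,M\}$, jointly distributed with $X$. This includes the fractional memberships of [1]. Put $p_i=\mathbb P(Z=i)$ and $\Sigma_i=\operatorname{Cov}(X\mid Z=i)$. The optimal code length is

$$C_M=\inf_Z\Big\{H(p_1,\dots,p_M)+\frac12\sum_i p_i\log\det\big(2\pi e(\Sigma_i+\sigma^2I)\big)\Big\}.\tag{1}$$

The expression in braces, called the cost of $Z$, is half the objective of [1] plus a constant.

For a Gaussian density $\psi$ with covariance matrix $S$, define

$$\tilde\psi(x)=\exp\mathbb E\log\psi(x+\sigma G)=\psi(x)\exp\big(-\tfrac{\sigma^2}{2}\operatorname{tr}S^{-1}\big).$$

A *model* of size $J$ consists of Gaussian densities $\psi_1,\dots,\psi_J$ and weights $q_i\ge0$ with $\sum_i q_i\le1$. Let

$$L_J=\inf\ \mathbb E\Big[-\log\sum_{i=1}^Jq_i\tilde\psi_i(X)\Big],\tag{2}$$

where the infimum is over all such models. This is the negative log-likelihood that EM tries to minimize, with the same regularization as in (1). The likelihood gap is $C_J-L_J$. The following standard fact shows that it is nonnegative.

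**Lemma II.1.** *We have*

$$C_M=\inf\ \mathbb E\big[-\log\max_iq_i\tilde\psi_i(X)\big],$$

*where the infimum is over models of size $M$. In (1), it suffices to let $Z$ be a function of $X$.*

*Proof.* Minimize $\mathbb E[-\log(q_Z\tilde\psi_Z(X))]$ in two orders. For fixed $Z$, the best model has $q_i=p_i$, means $\mathbb E[X\mid Z=i]$, and covariance matrices $\Sigma_i+\sigma^2I$. Its value is the cost of $Z$. For a fixed model, the best $Z$ maximizes $q_i\tilde\psi_i(X)$. ∎

## III. Upper Bounds on the Likelihood Gap

The first bound changes only the weights of a mixture.

**Theorem III.1.** *For every $D$ and every $J\ge2$,*

$$C_J-L_J\le\log\log J+\log\frac J{J-1}.$$

*Proof.* Fix a model $(p_i,\psi_i)$ and put $f=\sum_ip_i\tilde\psi_i$. We may assume that $\sum_ip_i=1$, and we discard components of zero weight. Define

$$T_i=\xi_i/p_i,\qquad T=\min_iT_i,\qquad q_i=T_i^{-1}\Big/\sum_jT_j^{-1}.$$

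Then

$$-\log\max_iq_i\tilde\psi_i(x)=\log\min_i\frac{T_i}{\tilde\psi_i(x)}-\log T+\log\sum_j\frac T{T_j}.$$

The first minimum is exponential with rate $f(x)$, and $T$ is exponential with rate one. Thus the first two terms together have expectation $-\log f(x)$.

For $0<s<1$, we have $\mathbb P(T/T_j>s)=p_j/(p_j+(1-p_j)s)$. This is concave in $p_j$ and vanishes at zero. Hence

$$\mathbb E\sum_j\frac T{T_j}\le\int_0^1\frac{J\,ds}{1+(J-1)s}=\frac{J\log J}{J-1}.$$

Apply Jensen's inequality to the third term, average over $X$, and use Lemma II.1. ∎

On the line, a covering argument of Vitali type gives a constant bound.

**Lemma III.2.** *Let $\mu_i\in\mathbb R$, $\tau_i>0$ and $p_i>0$ for $1\le i\le J$, with $\sum_i p_i\le1$. For $n\ge1$, put*

$$F_n(x)=\sum_i\frac{p_i}{\tau_i}\mathbf 1\{|x-\mu_i|\le n\tau_i\}.$$

*There are numbers $r_{in}\ge0$ with $\sum_ir_{in}\le16$ and the following property. Whenever $F_n(x)>0$, some $i$ satisfies $|x-\mu_i|\le3n\tau_i$ and $r_{in}/\tau_i\ge F_n(x)$.*

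*Proof.* For $k\in\mathbb Z$, let $U_k=\{2^k<F_n\le2^{k+1}\}$. For $x\in U_k$, let $i(x)$ have the smallest $\tau_i$ among the terms contributing to $F_n(x)$. Each of these terms also contributes throughout $[x,x+n\tau_{i(x)}]$ or throughout $[x-n\tau_{i(x)},x]$. Therefore $F_n>2^{k-1}$ on one of these two intervals. Call it $K_x$.

Start with all $r_{in}=0$, and process each $U_k$ as follows. Select a remaining point $x$ with the largest $\tau_{i(x)}$, and add $2^{k+1}\tau_{i(x)}$ to $r_{i(x)n}$. Remove every remaining $x'$ whose interval $K_{x'}$ meets $K_x$, and repeat. The selected intervals are disjoint, lie in a bounded set, and have lengths bounded below. So the process stops.

A point $x'$ removed by $x$ satisfies $|x'-x|\le2n\tau_{i(x)}$. Thus the index $i(x)$ has both required properties at $x'$. Finally, by disjointness,

$$\sum_ir_{in}\le\sum_k\frac{2^{k+1}}n\operatorname{length}\{F_n>2^{k-1}\}\le\frac8n\int F_n\le16.\qquad∎$$

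**Theorem III.3.** *If $D=1$, then $C_J-L_J\le8$ for every $J$.*

*Proof.* Fix a model with weights $p_i$, means $\mu_i$ and variances $\tau_i^2$, and put $f=\sum_ip_i\tilde\psi_i$. For every $x$, the value $\tilde\psi_i(x)$ increases with $\tau_i$ on $(0,\sigma]$. We may therefore assume that $\tau_i\ge\sigma$. Grouping the terms by the size of $|x-\mu_i|/\tau_i$ gives

$$\sqrt{2\pi}\,f\le\sum_{n\ge1}e^{-(n-1)^2/2}F_n.$$

Form a new model with the same means, variances $36\tau_i^2$, and weights $q_i=\frac1{16}\sum_n2^{-n}r_{in}$. These weights sum to at most one. Let $\Phi=\max_iq_i\tilde\psi_i$ for the new model. By Lemma III.2, for every $n$,

$$\sqrt{2\pi}\,\Phi\ge\frac{2^{-n}}{96}e^{-(9n^2+1)/72}F_n.$$

It follows that

$$\frac f\Phi\le96e^{1/72}\sum_{n\ge1}2^ne^{n^2/8-(n-1)^2/2}<98\cdot12<e^8.$$

Lemma II.1 completes the proof. ∎

## IV. Likelihood Gap in the Plane

In this section, we show that Theorem III.1 is tight up to a constant when $D\ge2$. The basic idea is to build a family of lines and $m$ levels of points, so that a point of level $k$ lies on $2^k$ lines. A mixture collects likelihood from all of these lines, whereas a partition must choose one. This costs about $\log m$ nats, and $m$ will be of order $\log J$.

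The use of many scales is suggested by the channel examples in [10], [12]. The difficulty here is to exclude all other clusters, including lines outside the family. We do this by lifting a grid to a quadric, in the spirit of Behrend's construction [14], and then projecting to the plane.

Let $m$ be large and $R=2^m$. All $o(1)$ terms tend to zero uniformly as $m\to\infty$. A *time* is an integer

$$t=Rs+2^k,\qquad 0\le s<R^3,\quad0\le k<m,$$

and $k$ is its *level*. The time determines both $s$ and $k$. Let $\mathcal Z\subset\mathbb Z^7$ consist of the points

$$z=\big(t,\ y,\ |y|^2-R^2t^2\big),\qquad y\in\{0,\dots,R^6-1\}^5,\quad 2^k\mid y_1.$$

Repeat each point of level $k$ exactly $2^k$ times. There are then $R^{30}$ samples at each time, and $N=mR^{33}\le R^{34}$ samples in total. For a uniform sample, $s$ and $k$ are independent and uniform. Hence

$$\tau^2:=\operatorname{Var}(t)\le\frac{R^2(R^6-1)}{12}+\frac{R^2}{16}\le\frac{R^8}{12}.\tag{3}$$

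For each integer $0\le u<R$, Lagrange's four-square theorem provides $a_u\in\{0,\dots,R\}^5$ with first coordinate $u$ and $|a_u|=R$. For $b\in\{-R^5,\dots,R^6-1\}^5$ with $R\mid b_1$, define the line

$$\ell_{u,b}(t)=\big(t,\ b+ta_u,\ |b|^2+2t\,a_u\cdot b\big),\qquad t\in\mathbb R.$$

The number of these lines is $J_0=R^{30}(1+1/R)^5\le2R^{30}$.

**Lemma IV.1.** *Every point of level $k$ lies on exactly $2^k$ of the lines $\ell_{u,b}$. Any three or more distinct collinear points of $\mathcal Z$ have pairwise distinct times.*

*Proof.* Since $|a_u|=R$, a point $z\in\mathcal Z$ lies on $\ell_{u,b}$ exactly when $b=y-ta_u$. This $b$ is always in the allowed box. The condition $R\mid b_1$ reads $2^ku\equiv y_1\pmod R$, which has $2^k$ solutions $u$.

If two points on a line have the same time, then the time is constant on that line. At a fixed time, $\mathcal Z$ lies on the graph of a strictly convex function of $y$. Such a graph contains no three collinear points. ∎

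**Lemma IV.2.** *There is a linear map $\Pi:\mathbb R^7\to\mathbb R^2$ with the following properties.*

*(a) If $z_1,z_2,z_3\in\mathcal Z$ are not collinear, then $|\det(\Pi(z_2-z_1),\Pi(z_3-z_1))|\ge R^{-234}$.*

*(b) If $v$ is a difference of two points of $\mathcal Z$, or a direction vector $(1,a_u,2a_u\cdot b)$, then $|\Pi v-(v_1,0)|\le1/R$.*

*Proof.* Put $\Pi v=(v_1,0)+R^{-117}Wv$, where $W$ is a $2\times7$ matrix. Each determinant in (a) is a nonzero quadratic polynomial in $W$. The product over all unordered noncollinear triples has degree at most $N^3\le R^{102}$. It is therefore nonzero at some $W$ with entries in $\{0,\dots,R^{102}\}$. Since $R^{117}\Pi$ is then an integer matrix, (a) follows.

The vectors in (b) have entries of absolute value at most $R^{13}$. Thus $|R^{-117}Wv|\le10R^{-2}\le1/R$. ∎

The data set consists of the $N$ samples $\Pi z$, and we take $\sigma=R^{-320}$.

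**Lemma IV.3.** $L_{J_0}\le\log(2\pi e\,\sigma\tau R^{30})-\mathbb E[k]\log2+o(1)$.

*Proof.* Let $\bar t=\mathbb E t$. For each line $\ell=\ell_{u,b}$, let $w$ be the image of its direction vector under $\Pi$. Give weight $1/J_0$ to the Gaussian density $\psi$ with mean $\Pi\ell(\bar t)$ and covariance matrix $\tau^2ww^t+\sigma^2I$. The eigenvalues of this matrix are $\sigma^2$ and $\lambda=\tau^2|w|^2+\sigma^2=\tau^2(1+o(1))$. Therefore

$$\begin{aligned}-\log\tilde\psi(\Pi\ell(t))&=\log(2\pi\sigma\sqrt\lambda)+\frac{(t-\bar t)^2|w|^2+\sigma^2}{2\lambda}+\frac12\\&\le\log(2\pi\sigma\tau)+\frac{(t-\bar t)^2}{2\tau^2}+\frac12+o(1).\end{aligned}$$

At a sample of level $k$, this bound holds for $2^k$ components. Substituting into (2) proves the lemma. ∎

For a nonempty cluster $A\subset\mathcal Z$, let $p_A$ be its probability and $\Sigma_A$ the covariance matrix of its projected samples. Define its excess by

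$$e(A)=\log\frac1{p_A}+\mathbb E[k\mid A]\log2+\frac12\log\det(\Sigma_A+\sigma^2I)-\log(\sigma\tau R^{30}).$$

By Lemma IV.3, the cost of a partition of $\mathcal Z$ is at least

$$L_{J_0}+\sum_Ap_Ae(A)-o(1).\tag{4}$$

**Lemma IV.4.** *If $A$ is collinear and $p_A>R^{-32}$, then*

$$e(A)\ge\log m-2\log2-\tfrac12\log(\pi e/6)-o(1).$$

*Proof.* Each point has probability at most $R^{-32}/(2m)$, so $A$ has at least three points. By Lemma IV.1, their times are distinct. A time of level $k$ that occurs in $A$ thus has conditional probability $2^k/(Np_A)$. Hence

$$\log\frac1{p_A}+\mathbb E[k\mid A]\log2=\log N-H(t\mid A).\tag{5}$$

Fix $s$, and let $j$ be the distance of $k$ below the largest level occurring in $A$ with this $s$. The conditional probabilities of $j$ are proportional to $2^{-j}$ on a set of nonnegative integers containing $0$. The normalizing sum is at most $2$. The mean of $j$ is at most $1$, because $\sum_{j\ge2}(j-1)2^{-j}=1$. So the entropy of $j$ is at most $2\log2$, and

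$$H(t\mid A)\le H(s\mid A)+2\log2.\tag{6}$$

The points of $A$ with a given $s$ have total probability less than $R/N=R^{-32}/m$. Thus $H(s\mid A)\ge\log m$. The Gaussian maximum entropy bound, applied to $s$ plus an independent uniform variable on $[0,1]$, gives

$$H(s\mid A)\le\tfrac12\log\big(2\pi e(\operatorname{Var}(s\mid A)+\tfrac1{12})\big).$$

In particular, $\operatorname{Var}(s\mid A)\to\infty$. Since $|t-Rs|\le R/2$, we obtain

$$\tfrac12\log\operatorname{Var}(t\mid A)\ge\log R+H(s\mid A)-\tfrac12\log(2\pi e)-o(1).\tag{7}$$

By Lemma IV.2(b), two projected points with times $t\ne t'$ are at distance at least $(1-1/R)|t-t'|$. The trace of $\Sigma_A$ is half the mean squared distance between two independent samples of $A$. Therefore

$$\det(\Sigma_A+\sigma^2I)\ge\sigma^2\operatorname{tr}\Sigma_A\ge\sigma^2(1-1/R)^2\operatorname{Var}(t\mid A).\tag{8}$$

When (5)–(8) are combined, the terms $H(s\mid A)$ cancel. This leaves

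$$e(A)\ge\log m+\log(R^4/\tau)-2\log2-\tfrac12\log(2\pi e)-o(1).$$

Now apply (3). ∎

**Theorem IV.5.** *Let $D\ge2$ and $\sigma>0$. For every sufficiently large $J$, there is a data set of at most $J^2$ samples in $\mathbb R^D$ such that*

$$C_M-L_J\ge\log\log J-5\qquad\text{for all }M\le J^{1.03}.$$

*Proof.* First let $D=2$, and choose the largest $m$ with $2R^{30}\le J$. Scaling the data and $\sigma$ together does not change $C_M-L_J$, so we may use the data set above. For large $J$, we have $J_0\le J$, $N\le J^2$ and $M\le R^{31}$. By Lemma II.1, it suffices to consider partitions of $\mathcal Z$. Recall that $\tau R^{30}\le R^{34}$. There are three kinds of clusters.

*Clusters with $p_A\le R^{-32}$.* Their total probability is at most $1/R$. Each has $\det(\Sigma_A+\sigma^2I)\ge\sigma^4$, and hence $e(A)\ge-354\log R$. Together they contribute at least $-o(1)$ to the sum in (4).

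*Other clusters that are collinear.* Lemma IV.4 gives $e(A)\ge\log m-1.57-o(1)$.

*Other clusters that are not collinear.* Let $x_i$ be the projected points of $A$, and let $w_i\ge1/N$ be their conditional probabilities. Apply the Cauchy–Binet formula to the second moment matrix of $(1,X)$ given $A$. With Lemma IV.2(a), this gives

$$\det\Sigma_A=\sum_{i<j<l}w_iw_jw_l\det(x_j-x_i,x_l-x_i)^2\ge N^{-3}R^{-468}\ge R^{-570}.$$

Thus $e(A)\ge(-285+320-34)\log R\ge\log m$.

It follows from (4) that $C_M-L_J\ge\log m-1.57-o(1)$. Moreover, $\log m=\log\log J-\log(30\log2)+o(1)$, and $\log(30\log2)<3.04$. This proves the planar case.

For $D>2$, append zero coordinates. This increases $C_M$ by $\frac{D-2}2\log(2\pi e\sigma^2)$. It increases $L_J$ by at most the same amount, since each component may be given variance $\sigma^2$ in the new coordinates. ∎

The mixture in Lemma IV.3 has all covariance eigenvalues at least $\sigma^2$, and $\tilde\psi\le\psi$. The theorem therefore also holds against the ordinary mixture likelihood with this eigenvalue constraint.

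## V. Likelihood Gap for Gaussian Sources

We now let $\sigma=0$ and assume that $X$ is a mixture of $J$ Gaussian sources with a common nonsingular covariance matrix. Then $L_J=h(X)$, so the gap is the redundancy of the best classified code.

We need the following facts [15]. For a smooth function $F$ whose derivatives grow at most polynomially,

$$\operatorname{Var}F(G)\le\mathbb E|\nabla F|^2,\tag{9}$$

$$\mathbb E(G\cdot\nabla F-\Delta F)^2=\mathbb E|\nabla F|^2+\mathbb E\|\nabla^2F\|_{\mathrm{HS}}^2.\tag{10}$$

We also use the identity of Guo, Shamai and Verdú [16]. If $V$ has finite variance and is independent of $G$, then

$$\frac d{ds}I(V;\sqrt sV+G)=\frac12\mathbb E\big|V-\mathbb E[V\mid\sqrt sV+G]\big|^2.$$

The right side is nonincreasing in $s$. Integrating over $[0,1]$ gives

$$\mathbb E\big|V-\mathbb E[V\mid V+G]\big|^2\le2I(V;V+G).\tag{11}$$

As in [13], the upper bound rests on concentration of the log-likelihood ratio. Here the concentration comes from (9) and (11), and no product structure is needed.

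**Lemma V.1.** *With $\gamma$ denoting Euler's constant,*

$$C_J-h(X)\le\tfrac12\log\Big(2\pi e\big(\min\{D,2\log J\}+\tfrac{\pi^2}6\big)\Big)-\gamma.$$

*Proof.* The gap is invariant under invertible affine maps. We may therefore take the density of $X$ to be $f=\sum_ip_i\phi_i$, where $\phi_i$ has mean $\mu_i$ and covariance matrix $I$. Put $w_i=p_i\phi_i/f$.

Draw the $\xi_i$ independently of $X$. Let $Z$ minimize $\xi_i/w_i(X)$, and let $T$ be the minimum. Then $(X,Z)$ is distributed as a sample and its source, and $T$ is an independent exponential variable of rate one. In particular, $\log T$ has mean $-\gamma$ and variance $\pi^2/6$. Put

$$U=\log\xi_Z=\log w_Z(X)+\log T.$$

Let $g_i$ be the normal density with mean $\mathbb E[U\mid Z=i]$ and variance $v_i=\operatorname{Var}(U\mid Z=i)$. Define

$$r_i=p_i\,g_i(\log\xi_i)/\xi_i,\qquad q_i=r_i\Big/\sum_jr_j.$$

The density of $\xi_i$ is at most one, so $\mathbb Er_i\le p_i$. Hence $\mathbb E\log\sum_jr_j\le0$. For fixed $\xi_1,\dots,\xi_J$, the pairs $(q_i,\phi_i)$ form a model. Averaging Lemma II.1 over these models gives

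$$\begin{aligned}C_J&\le\mathbb E[-\log(r_Z\phi_Z(X))]\\&=\mathbb E[-\log f(X)+\log T-\log g_Z(U)]\\&\le h(X)-\gamma+\tfrac12\log(2\pi e\,\mathbb Ev_Z).\end{aligned}$$

Since $\nabla\log w_i(x)=\mu_i-\mathbb E[\mu_Z\mid X=x]$, inequality (9) yields

$$\mathbb Ev_Z\le\frac{\pi^2}6+\mathbb E\big|\mu_Z-\mathbb E[\mu_Z\mid X]\big|^2.$$

The last term is at most $\mathbb E|\mu_Z-X|^2=D$. It is also at most $2\log J$ by (11). ∎

For the lower bound, we show that the log-likelihood ratio against a suitable mixture is spread out for every relevant Gaussian encoder. The first step is a standard integration by parts estimate.

**Lemma V.2.** *Let $F$ be a function on $\mathbb R^n$ as in (9), whose Hessian has operator norm at most $K$. Suppose that $\beta^2=\mathbb E|\nabla F(G)|^2>0$. For every interval $\mathcal I$ of length one,*

$$\mathbb P(F(G)\in\mathcal I)\le\frac{16K^2+\sqrt{\beta^2+nK^2}}{\beta^2}.$$

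*Proof.* Put $Q=|\nabla F(G)|^2$. By (9), $\operatorname{Var}Q\le4K^2\beta^2$. Hence $\mathbb P(Q<\beta^2/2)\le16K^2/\beta^2$.

Let $\chi$ increase linearly from $-1/2$ to $1/2$ on $\mathcal I$, and be constant on either side. Gaussian integration by parts and (10) give

$$\mathbb E[Q\,\mathbf 1\{F\in\mathcal I\}]=\mathbb E[\chi(F)(G\cdot\nabla F-\Delta F)]\le\tfrac12\sqrt{\beta^2+nK^2}.$$

Dividing by $\beta^2/2$ bounds $\mathbb P(F\in\mathcal I,\ Q\ge\beta^2/2)$. Adding the two bounds proves the lemma. ∎

From now on, let $f$ be the density of $V+G$, where $V$ is uniform on $\{-1,1\}^d$. This is a mixture of $2^d$ sources, and

$$-\log f(x)=\sum_i\big(x_i^2/2-\log\cosh x_i\big)+\text{const}.$$

**Lemma V.3.** *There is an absolute constant $c_1$ with the following property. Let $Y$ have a Gaussian density $\psi$ on $\mathbb R^d$, whose covariance matrix $S$ satisfies $\operatorname{tr}S\le3d$. For every interval $\mathcal I$ of length one,*

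$$\mathbb P\Big(|Y|^2\le3d,\ \log\frac{\psi(Y)}{f(Y)}\in\mathcal I\Big)\le\frac{c_1}{\sqrt d}.$$

*Proof.* Consider real Gaussian variables $y$ with $\mathbb Ey^2\le20$ and $\operatorname{Var}y\ge1/4$. By compactness, the mean squared error of approximating $\tanh y$ by an affine function of $y$ is at least a constant $c_0\in(0,1]$. Put $\delta=c_0/16$.

Let $\nu(K)$ count the eigenvalues of $S$ greater than $K$. Since $\int_0^\infty\nu(K)\,dK\le3d$, some $K\in[1,e^{3/\delta}]$ satisfies $\nu(K)\le\delta d/K$. We choose a subspace $\mathcal H$ as follows.

- In Case 1, at least $\delta d/K$ eigenvalues are less than $1/2$. Let $\mathcal H$ be the span of their eigenvectors.
- In Case 2, there are fewer such eigenvalues. Let $\mathcal H$ be the span of the eigenvectors with eigenvalues in $[1/2,K]$. Its codimension is at most $2\delta d/K\le d/8$.

Condition on the component of $Y$ orthogonal to $\mathcal H$. It suffices to prove the bound for each conditional law. Now $Y=\mu+BG$, where $G$ has dimension $n=\dim\mathcal H$, and $B^tB$ is diagonal with the chosen eigenvalues. The function $F(G)=\log(\psi(Y)/f(Y))$ satisfies

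$$\nabla F=-G+B^t(Y-\tanh Y),\qquad\nabla^2F=-I+B^t\operatorname{diag}(\tanh^2Y_i)B.$$

Its Hessian has norm at most $K$. By Lemma V.2, the required bound follows whenever $\beta^2\ge\delta d/(4K)$.

In Case 1, $\nabla^2F\preceq-I/2$. Hence $\mathbb E[G\cdot\nabla F]=\mathbb E\Delta F\le-n/2$. The Cauchy–Schwarz inequality gives $\beta^2\ge n/4\ge\delta d/(4K)$.

In Case 2, put $r=\mathbb E|Y|^2$. By (9), $\operatorname{Var}|Y|^2\le4Kr$. If $r>5d$, Chebyshev's inequality gives $\mathbb P(|Y|^2\le3d)\le5K/d$, which is enough. So assume that $r\le5d$.

Let $P$ be the orthogonal projection onto $\mathcal H$, so that $BB^t\succeq P/2$. At most $d/4$ indices have $P_{ii}<1/2$, and at most $d/4$ have $\mathbb EY_i^2>20$. Thus at least $d/2$ indices satisfy both $\operatorname{Var}Y_i\ge1/4$ and $\mathbb EY_i^2\le20$.

Let $\rho$ be $\tanh Y$ minus its $L^2$ projection onto the affine functions of $G$. The projection of $\tanh Y_i$ is affine in $Y_i$. Hence $\mathbb E|\rho|^2\ge c_0d/2=8\delta d$. For every unit vector $w$, inequality (9) gives

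$$\mathbb E(w\cdot\rho)^2\le\operatorname{Var}(w\cdot\tanh Y)\le K.$$

Summing over an orthonormal basis of $\mathcal H^\perp$, we find that $\mathbb E|P\rho|^2\ge8\delta d-2\delta d=6\delta d$. The component of $\nabla F$ orthogonal to the affine functions is $-B^t\rho$. Therefore

$$\beta^2\ge\mathbb E|B^t\rho|^2\ge\tfrac12\mathbb E|P\rho|^2\ge3\delta d.\qquad∎$$

**Lemma V.4.** *There is an absolute constant $c$ such that, if $X$ has density $f$, then $C_M-h(X)\ge\frac12\log d-c$ for every $M$.*

*Proof.* Fix a classification $Z$. Let $\psi_i$ be the Gaussian density with the mean and covariance matrix of cluster $i$, and put $W=p_Z\psi_Z(X)/f(X)$. The cost of $Z$ is $h(X)-\mathbb E\log W$. Also, $\mathbb EW\le\sum_ip_i\int\psi_i=1$.

The variable $|X|^2$ has mean $2d$ and variance $6d$. By Chebyshev's inequality, the event

$$\mathcal T=\big\{|X|^2\le3d,\ \mathbb E[|X|^2\mid Z]\le3d\big\}$$

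has probability at least $1-12/d$. Lemma V.3 applies to every $\psi_i$ whose cluster meets $\mathcal T$.

Let $a>0$. For an integer $j\ge0$, we have $f\le p_i\psi_i/(ae^j)$ on the set $\{ae^j<p_i\psi_i/f\le ae^{j+1}\}$. Applying Lemma V.3 to each of these sets gives

$$\mathbb P(W>a,\ \mathcal T)\le\sum_i\sum_{j\ge0}\frac{p_i}{ae^j}\frac{c_1}{\sqrt d}\le\frac\eta a,\qquad\eta=\frac{2c_1}{\sqrt d}.$$

Using the Cauchy–Schwarz inequality outside $\mathcal T$, we obtain

$$\mathbb E\sqrt W\le\int_0^\infty\min\{1,\eta/u^2\}\,du+\sqrt{12/d}=2\sqrt\eta+\sqrt{12/d}=O(d^{-1/4}).$$

Finally, $-\mathbb E\log W\ge-2\log\mathbb E\sqrt W$ by Jensen's inequality. ∎

**Theorem V.5.** *Let $J\ge2$ and $d=\min\{D,\lfloor\log_2J\rfloor\}$. Every mixture of at most $J$ Gaussian sources in $\mathbb R^D$ with a common nonsingular covariance matrix satisfies*

$$C_J-h(X)\le\tfrac12\log d+2.$$

*Some such mixture satisfies $C_M-h(X)\ge\frac12\log d-c$ for every $M$.*

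*Proof.* Since $\min\{D,2\log J\}\le3d$, the upper bound follows from Lemma V.1.

For the lower bound, let $X=(X',X'')$. Here $X'$ has density $f$, and $X''$ is an independent standard Gaussian vector of dimension $D-d$. Any model on $\mathbb R^D$ factors as

$$q_i\psi_i(x',x'')=g(x'')\,q_i(x'')\,\psi_i(x'\mid x''),$$

where $g$ is the weighted sum of the marginal densities, so that $\int g\le1$. For each $x''$, the pairs $(q_i(x''),\psi_i(\cdot\mid x''))$ form a model on $\mathbb R^d$. Moreover, $\mathbb E[-\log g(X'')]\ge h(X'')$. Lemmas II.1 and V.4 now give

$$C_M\ge h(X'')+h(X')+\tfrac12\log d-c.\qquad∎$$

## VI. Numerical Results

The following table evaluates the elementary bound and Theorem III.1, in nats per sample. No simulation is involved.

| $J$ | $2$ | $10$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| $\log J$ | 0.69 | 2.30 | 6.91 | 13.82 |
| Theorem III.1 | 0.33 | 0.94 | 1.93 | 2.63 |

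The lower bounds determine the growth rate, but their constants are not optimized and they are informative only for very large $J$.

The approach in [1] is motivated by the principle that compression is best when each cluster holds one source. For overlapping sources, this can be far from true. Classifying by the true source $Z$ costs $h(X)+H(Z\mid X)$. For the density $f$ of Section V, the excess $H(Z\mid X)$ is proportional to $d=\log_2J$. The optimal classification has excess only $\frac12\log d+O(1)$.

## VII. Conclusion

We have determined, up to an additive constant, how close clustering by the classification gain can come to the maximum mixture likelihood. The worst-case loss is bounded on the line and is $\log\log J+O(1)$ in every higher dimension. For Gaussian sources with a common covariance matrix, it is $\frac12\log\min\{D,\log J\}+O(1)$.

For Gaussian sources with unequal covariance matrices in unrestricted dimension, Theorems III.1 and V.5 place the worst-case loss between $\frac12\log\log J-O(1)$ and $\log\log J+O(1)$. We have not determined the leading constant in that case.
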